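# Guess & Check Minimizes Rank: The Sample Complexity of the Volume Hypothesis in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume hypothesis asserts that neural networks would still generalize if gradient descent were replaced by Guess & Check (G&C), that is, by drawing random weights until the training data is fit. For matrix factorization, the hypothesis is known to fail at infinite width, and to hold at infinite depth when the ground truth has rank one. Higher ranks, and the balance between finite width and finite depth, have remained open.

We settle both questions for linear factorizations with Gaussian weights. First, as depth grows, G&C performs rank minimization, whatever the measurements. It therefore generalizes at every rank, with failure probability exponentially small in depth. Second, for an $m\times m$ ground truth of rank $r$ and $n$ Gaussian measurements, we prove upper and lower bounds on the squared error of G&C that both take the form

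$$\min\Big\{1,\ \frac{m^2}{n}\Big(1+\Theta\Big(\frac{n}{rk}\Big)\Big)^{-(L-1)}\Big\}$$

up to a constant factor, where $k$ is the width and $L$ is the depth. In particular, depth of order $(k/m)\log(m/r)$ is necessary and sufficient for G&C to learn from $\Theta(rm)$ measurements.

## 1 Background and Overview

Overparameterized networks can fit their training data in many ways, yet training tends to select a solution that generalizes. This is usually credited to gradient descent. The *volume hypothesis* [6] credits the parameterization instead: among the weights that fit the data, most generalize. If so, G&C should do about as well as gradient descent. Experiments have been reported on both sides [6, 13].

Alexander, Slutzky, Ran-Milo and Cohen [1] studied the hypothesis in matrix factorization. They proved that G&C becomes no better than chance as width tends to infinity. They also proved that it generalizes as depth tends to infinity, provided the ground truth has rank one. Two questions remain.

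**Question 1.** Does G&C generalize at large depth when the ground truth has rank greater than one?

**Question 2.** At a given width and depth, how many measurements does G&C need?

Rank one is special because a long product of random matrices is already nearly of rank one. For higher ranks, an accurate fit becomes exponentially unlikely as depth grows. The typical behavior of the product then says nothing about the output of G&C.

Our focus on rank echoes an idea from Razin's thesis [14], first presented in [15]. It holds that the bias of a deep factorization should be described through rank rather than through norms, and it derives this for gradient flow by following the determinant of the end matrix. G&C has no trajectory, but determinants still factor over the layers, and so do volumes of every dimension. We use them to compute how much probability each additional unit of rank costs, and how much it costs to separate $r$ singular values from the rest. The first computation answers Question 1, and the second answers Question 2.

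Section 2 defines the model. Section 3 establishes rank minimization, and Section 4 determines the sample complexity. Section 5 discusses related work. Complete proofs are in Appendix A.

## 2 Guess & Check Over Deep Matrix Factorization

We adopt the setting of the depth theorem in [1]. Throughout, $\|\cdot\|$ is the Frobenius (Euclidean) norm and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ are singular values.

The ground truth $W^*\in\mathbb R^{m\times m'}$ has $\|W^*\|=1$ and rank $r<\min\{m,m'\}$. It is observed through $\mathcal A(W^*)$, where $\mathcal A(M):=(\langle A_i,M\rangle)_{i=1}^n$ for measurement matrices $A_1,\dots,A_n$.

A factorization of depth $L\ge2$ and width $k\ge\min\{m,m'\}$ has *end matrix*

$$W:=W_L\cdots W_1,\qquad W_1\in\mathbb R^{k\times m'},\quad W_2,\dots,W_{L-1}\in\mathbb R^{k\times k},\quad W_L\in\mathbb R^{m\times k}.$$

Under the prior, the layers are independent and each has i.i.d. centered Gaussian entries. The predictor is the normalized end matrix $\widehat W:=W/\|W\|$.

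**Definition 1.** Given a tolerance $\varepsilon>0$, the predictor *fits* if $\|\mathcal A(\widehat W-W^*)\|^2/n<\varepsilon^2$. The output of *G&C* is distributed as $\widehat W$ conditioned on fitting. Its *error* is $\Delta:=\|\widehat W-W^*\|$.

Since $\Delta^2=2-2\langle\widehat W,W^*\rangle$, a guess that ignores the data has $\mathbb E\Delta^2=2$. The generalization loss in [1] is a normalized version of $\Delta^2$ that omits the measured directions, where the error vanishes with $\varepsilon$.

## 3 Depth Turns Guess & Check Into Rank Minimization

For $1\le j\le\min\{m,m'\}$, define

$$I_j:=\sum_{i=1}^{j}\log\Gamma\Big(\frac{k-i+1}{2}\Big)-j\log\Gamma\Big(\frac{2k-j+1}{4}\Big).$$

This turns out to be the cost per layer, in log-probability, of keeping $j$ singular values comparable. Theorem 1 shows that conditioning the prior on any open set selects matrices that are essentially of at most the least rank in that set.

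**Theorem 1.** *Fix $m,m',k$. Let $\mathcal U$ be a non-empty open subset of the unit sphere in $\mathbb R^{m\times m'}$, and suppose that the least rank $\rho$ of a matrix in $\mathcal U$ is below $\min\{m,m'\}$. Then $\kappa:=I_{\rho+1}-I_\rho>0$. For every $\delta>0$ there is an $L_0$ such that, for all $L\ge L_0$ and $t\in(0,1]$,*

$$\Pr\big(\sigma_{\rho+1}(\widehat W)\ge t\ \big|\ \widehat W\in\mathcal U\big)\le t^{-(\rho+1)^2/8}\,e^{-(\kappa-\delta)L}.$$

*Proof sketch (proof in Appendix A.3).* A scale-invariant ratio of volumes has an expectation that factors over the layers. It bounds the prior probability of $\sigma_{\rho+1}(\widehat W)\ge t$ by a multiple of $e^{-LI_{\rho+1}}$. Conversely, a change of measure costing $I_\rho$ per layer keeps the top $\rho$ singular values within a subexponential factor of one another. The last layer can then steer the product into $\mathcal U$. ∎

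This answers Question 1. The hypothesis of the following corollary is the lower half of the restricted isometry property of order $2r$.

**Corollary 1.** *Suppose that, for some $\mu>0$, every $M$ of rank at most $2r$ satisfies $\|\mathcal A(M)\|\ge\mu\sqrt n\,\|M\|$. Then for every $\varepsilon>0$ and width $k$ there is a $c>0$ such that, for all large $L$, G&C attains $\Delta\le2\varepsilon/\mu$ with probability at least $1-e^{-cL}$.*

*Proof.* The set $\mathcal U$ of fitting matrices is open and contains $W^*$, so $\rho\le r$. Fix $t>0$. By Theorem 1, except with exponentially small probability, $\widehat W$ is within $t\sqrt{m'}$ of a matrix $M$ of rank at most $r$. Then $\mu\sqrt n\|M-W^*\|\le\varepsilon\sqrt n+\|\mathcal A\|_{\rm op}t\sqrt{m'}$. Taking $t$ small enough gives the claim. ∎

**Norms are again given up in favor of rank.** The example in [14, 15] asks for a $2\times2$ matrix with $M_{12}=M_{21}=1$ and $M_{22}=0$. Let $\mathcal U$ consist of the directions of matrices that meet each constraint with error less than $\varepsilon\le1/2$. Then $\rho=1$. If such a matrix has $|M_{11}|\le1/(8\varepsilon)$, its norm is bounded and $|\det M|\ge1/8$, so $\sigma_2(M/\|M\|)$ is bounded away from zero. Hence, with probability tending to one as $L\to\infty$, every rescaling of the accepted guess that meets the constraints has $|M_{11}|>1/(8\varepsilon)$. The growth of norms found there for gradient flow thus also occurs without gradients.

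## 4 The Effect of Width and Depth on Sample Complexity

In this section $m'=m\le k$, and the measurement matrices have i.i.d. standard Gaussian entries. Probabilities are over both the measurements and the output of G&C. For $x>0$, let

$$\mathcal E(x):=\frac{m^2}{n}\Big(1+x\,\frac{n}{rk}\Big)^{-(L-1)}.$$

We consider the range

$$32\,rm\le n\le c_0m^2, \tag{1}$$

where $c_0>0$ is a small absolute constant. Up to constants, it extends from the number of degrees of freedom of a rank $r$ matrix to the number of its entries.

### 4.1 Overview and Implications

The squared error of G&C lies between two values of $\mathcal E$, up to constant factors and until it reaches chance level. The following are immediate consequences of Theorems 2 and 3 below. They concern $n$ in the range (1), ground truths with $\sigma_1(W^*)\le2/\sqrt r$, a fixed target error in $(0,1)$, and $m/r\to\infty$. Sufficiency refers to small tolerances, and necessity holds for every tolerance.

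- **Depth compensates for width.** With $n=\Theta(rm)$ measurements, depth of order $(k/m)\log(m/r)$ is necessary and sufficient.
- **Bounded depth costs a polynomial factor.** With $k=m$ and $L$ fixed, order $m^{1+1/L}r^{1-1/L}$ measurements are necessary and sufficient.
- **Finite width already leads to chance level.** If $k\ge Ln/r$ and $n=o(m^2)$, then $\Delta^2\ge2-o(1)$ with probability tending to one.

For example, take $r=1$, $L=2$ and $k=m$, the smallest width that does not restrict rank. G&C needs order $m^{3/2}$ measurements, whereas gradient descent from small initialization needs $O(m)$ [16].

### 4.2 Formal Presentation

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds under (1), for all $k\ge m$ and $L\ge2$. If*

$$\varepsilon^2\le\varepsilon_0^2:=\min\{1,\ 10^{-4}\,\mathcal E(1/32)\},$$

*then with probability at least $1-7e^{-n}$,*

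$$\Delta^2\le C_0\,\mathcal E(1/64).$$

*Proof sketch (proof in Appendix A.4).* The main step is a lower bound on the prior probability of fitting. We amplify $r$ directions in each of the first $L-1$ layers, and pay for this in relative entropy. The amplified directions carry $W^*$. A volume estimate shows that the other directions remain spread out enough to fit the residual exactly. We then compare this probability with that of fitting far from $W^*$. ∎

Theorem 3 shows that the bound has the right form, and that no choice of tolerance improves on it. Its assumption on $\sigma_1(W^*)$ excludes ground truths that are effectively of much lower rank.

**Theorem 3.** *For every $a\in(0,1)$ there is a constant $C_a$, depending only on $a$, such that the following holds under (1), for all $k\ge m$ and $L\ge2$. If $\sigma_1(W^*)\le2/\sqrt r$, then for every $\varepsilon>0$, with probability at least $1-7e^{-n}$,*

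$$\Delta^2\ge\min\{2-2a,\ \mathcal E(C_a)/C_a\}.$$

*Proof sketch (proof in Appendix A.5).* To be close to $W^*$, the end matrix must expand volumes of dimension proportional to $r$ inside the row space of $W^*$, relative to its size outside that space. Both quantities are controlled by products of chi-squared variables. This bounds a negative moment of $\Delta$ under the prior, which we compare with the probability of fitting. ∎

## 5 Related Work

**The volume hypothesis.** The closest work is [1], whose model we use. Its results on G&C concern the limits of large width and of large depth separately. Corollary 1 removes the rank one assumption from its depth theorem and gives an exponential rate. Theorems 2 and 3 treat all parameters jointly. The width theorem of [1] also covers some non-linear activations, which we do not. Buzaglo et al. [5] upper bound the sample complexity of G&C for quantized networks with a narrow teacher.

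**Bias towards low rank.** For gradient-based training, this bias was studied in [2, 14, 15]. Cohen, Menon and Veraszto [7] relate it to a Riemannian volume induced by gradient flow. That volume is different from the Gaussian prior considered here.

**Bayesian deep linear networks.** For scalar outputs, Hanin and Zlokapa [9] identified sample size times depth over width as the parameter governing the posterior. Its counterpart in our bounds is $nL/(rk)$. Li and Sompolinsky [10] and Bassetti et al. [3] treat regression with multiple outputs, the latter through Wishart matrices.

**Techniques.** The triangular representation of Gaussian products is classical [11, 12]. Exponential rates for a random product to remain well-conditioned go back at least to Bougerol [4]. Comparing the prior mass near the truth with the likelihood of distant alternatives is the standard scheme for posterior contraction [8].

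## 6 Conclusion

Depth produces a preference for low rank even when no optimizer is involved. At infinite depth this preference is exact rank minimization. At finite depth, each layer reduces the squared error by a factor of $1+\Theta(n/(rk))$, which determines when the volume hypothesis holds for Gaussian matrix sensing.

The analysis is limited to linear activations and Gaussian priors. Theorems 2 and 3 further assume square matrices and Gaussian measurements, and their constants do not match. For tolerances above $\varepsilon_0$, our only upper bound is the asymptotic one in Corollary 1.

## A Deferred Proofs

### A.1 Notation

Transposing if necessary, assume $m'\le m$, so that $k\ge m'$. Put $h:=L-1$ and $B:=W_h\cdots W_1$, so $W=W_LB$. The variances do not affect $\widehat W$. We take variance $1/k$ in $W_1,\dots,W_h$ and variance $1$ in $W_L$. In this appendix, $\widehat W$ and $\Delta$ are distributed according to the prior unless stated otherwise.

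Let $\operatorname{vol}(M):=\det(M^\top M)^{1/2}$, and let $M_S$ consist of the columns of $M$ indexed by $S$. We will use the identity

$$\sum_{|S|=j}\operatorname{vol}(M_S)^2=e_j\big(\sigma_1(M)^2,\sigma_2(M)^2,\dots\big), \tag{2}$$

where $e_j$ is the elementary symmetric polynomial.

Write $\sigma_i:=\sigma_i(B)$. By orthogonal invariance of $W_1$ and $W_L$, we may represent

$$W=\sum_{i=1}^{m'}\sigma_i\,g_iv_i^\top . \tag{3}$$

Here the $g_i$ are i.i.d. standard Gaussian vectors in $\mathbb R^m$, $(v_i)$ is a Haar distributed orthonormal basis, and the three families $(\sigma_i)$, $(g_i)$, $(v_i)$ are independent.

Except in Appendix A.3, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A.2 Useful Lemmas

**Lemma 1.** *Let $V\in\mathbb R^{m'\times j}$ be fixed, with orthonormal columns. Then*

$$BV=QT_h\cdots T_1,\qquad WV=Q'T_LT_h\cdots T_1,$$

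*where $Q,Q'$ have orthonormal columns and the $T_l$ are independent upper triangular $j\times j$ matrices with independent entries. For $l\le h$, the matrix $\sqrt k\,T_l$ has $i$-th diagonal entry $\chi_{k-i+1}$ and standard Gaussians above the diagonal. The same holds for $T_L$, with $\chi_{m-i+1}$ on the diagonal.*

*In particular, the volume of the first $i$ columns of $BV$ or $WV$ is the product of the first $i$ diagonal entries of all the corresponding factors.*

*Proof.* Set $Q_0=V$ and take successive QR decompositions $W_lQ_{l-1}=Q_lT_l$. The matrix $W_lQ_{l-1}$ has i.i.d. Gaussian entries and is independent of the preceding layers. The law of its triangular factor is given by Bartlett's decomposition [11, Chapter 3]. ∎

**Lemma 2.**

*(a) For $\theta>-\nu$, $\mathbb E\chi_\nu^\theta=2^{\theta/2}\Gamma(\frac{\nu+\theta}2)/\Gamma(\frac\nu2)$. For $q\ge0$, $\mathbb E(\chi^2_\nu)^q\le(\nu+2q)^q$. If $\nu>2q+2$, then $\mathbb E(\chi_\nu^2)^{-q}\le(\nu-2q-2)^{-q}$.*

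*(b) For $x>0$, $\Pr(\chi_n^2\le nx)\le(ex)^{n/2}$.*

*(c) If $\mathbb Q(E)\ge1/2$, then $\mathbb P(E)\ge\frac14\exp(-2\,\mathrm{KL}(\mathbb Q\|\mathbb P))$.*

*(d) Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb R^m$, let $x_i\in\mathbb R^m$, and suppose $\sum_{i\le r}b_i^2\le\Theta$ and $0<\theta\le\Theta$. Then*

$$\Pr\Big(\sum_{i\le r}b_i^2\|g_i-x_i\|^2\le m\theta\Big)\ge e^{-\sum_i\|x_i\|^2/2}\,(c\,\theta/\Theta)^{mr/2}.$$

*Proof.* (a) The identity is a gamma integral. The bounds follow from $(\log\Gamma)'(x)\le\log x$ and, for $x>1$, $(\log\Gamma)'(x)\ge\log(x-1)$.

(b) For $x\le1$ this follows from the Chernoff bound $(xe^{1-x})^{n/2}$. For $x>1$ it is trivial.

(c) By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

(d) Translating a centrally symmetric set by $x$ multiplies its Gaussian measure by at least $e^{-\|x\|^2/2}$. We may therefore take $x_i=0$. The event holds if all coordinates of each $g_i$ are at most $\delta_i:=(\theta/(rb_i^2+\Theta))^{1/2}\le1$ in absolute value. This has probability at least $\prod_i(c\delta_i)^m$. Finally, $\prod_i(rb_i^2+\Theta)\le(2\Theta)^r$ by the AM-GM inequality. ∎

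### A.3 Proof of Theorem 1

Constants in this proof may depend on $m,m',k$ and $\mathcal U$, but not on $L$ or $t$.

**The costs increase.** The function $f(x):=\log\Gamma(x/2)$ is strictly convex, and

$$I_{j+1}-I_j=f(k-j)+j\,f\big(k-\tfrac{j-1}2\big)-(j+1)\,f\big(k-\tfrac j2\big).$$

The last argument is the weighted mean of the first two, which are distinct. Hence $I_{j+1}>I_j$.

For a given $j$, put $\theta_i:=i-\frac{j+1}2$ for $i\le j$. Then $\sum_i\theta_i=0$ and $(k-i+1)+\theta_i=k-\frac{j-1}2$. By Lemma 2(a), the factors in Lemma 1 satisfy

$$\mathbb E\prod_{i\le j}(T_l)_{ii}^{\theta_i}=e^{-I_j}\qquad(l\le h). \tag{4}$$

The corresponding expectation for $T_L$ is finite.

**Upper bound on the probability of higher rank.** Take $j=\rho+1$ and $\Phi:=\prod_{i\le j}\sigma_i(W)^{\theta_i}$. This quantity is scale invariant, and the positive $\theta_i$ sum to at most $j^2/8$. Thus $\sigma_j(\widehat W)\ge t$ implies $\Phi\ge t^{j^2/8}$.

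With $p_i:=\sigma_1(W)\cdots\sigma_i(W)$, we have

$$\Phi=p_j^{(j-1)/2}\prod_{i<j}p_i^{-1}.$$

For $|S|=j$, let $u_i(S)$ be the volume of the first $i$ columns of $W_S$, with $u_0(S)=1$. Always $u_i(S)\le p_i$. By (2), some $S$ satisfies $p_j\le Cu_j(S)$. Therefore

$$\Phi\le C\sum_{|S|=j}\ \prod_{i\le j}\big(u_i(S)/u_{i-1}(S)\big)^{\theta_i}.$$

Lemma 1 and (4) give $\mathbb E\Phi\le Ce^{-hI_j}$. By Markov's inequality,

$$\Pr\big(\sigma_{\rho+1}(\widehat W)\ge t\big)\le C\,t^{-(\rho+1)^2/8}e^{-hI_{\rho+1}}. \tag{5}$$

**Lower bound on the probability of $\mathcal U$.** By Lemma 1 with $V=I$, the $\sigma_i$ are the singular values of $T_h\cdots T_1$. Now take the exponents $\theta_i$ for $j=\rho$. By (4), we may define a probability measure $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P}=e^{hI_\rho}\prod_{l\le h}\prod_{i\le\rho}(T_l)_{ii}^{\theta_i}.$$

Under $\mathbb Q$ the factors are i.i.d. We have $\sqrt k\,(T_l)_{ii}\sim\chi_{k-(\rho-1)/2}$ for all $i\le\rho$, and the other entries keep their laws. Put $\lambda_i:=\mathbb E_{\mathbb Q}\log(T_l)_{ii}$. Then $\lambda_1=\dots=\lambda_\rho=:\lambda$. For $i>\rho$ we have $\lambda_i\le\lambda$, because $\mathbb E\log\chi_\nu$ increases with $\nu$.

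By the strong law of large numbers, the following hold almost surely for an infinite sequence of such factors:

- Uniformly over intervals $\mathcal I\subseteq\{1,\dots,h\}$, $\sum_{l\in\mathcal I}\log(T_l)_{ii}=\lambda_i|\mathcal I|+o(h)$.
- All off-diagonal entries of $T_1,\dots,T_h$ are at most $e^{o(h)}$ in absolute value.

An entry of $T_h\cdots T_1$ is a sum over monotone index paths, whose number is polynomial in $h$. Each path has fewer than $m'$ off-diagonal steps and at most $m'$ diagonal runs. Consequently $\sigma_1\le e^{\lambda h+o(h)}$.

The volume of the first $\rho$ columns gives $\sigma_1\cdots\sigma_\rho\ge e^{\rho\lambda h-o(h)}$. Hence $\sigma_1/\sigma_\rho\le e^{o(h)}$. Also $d\mathbb Q/d\mathbb P=e^{hI_\rho+o(h)}$, since $\sum_i\theta_i=0$. It follows that for every $\delta'>0$ and all large $h$,

$$\Pr\big(\sigma_1/\sigma_\rho\le e^{\delta'h}\big)\ge e^{-h(I_\rho+\delta')}. \tag{6}$$

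Choose $M\in\mathcal U$ of rank $\rho$. Choose $\gamma\in(0,1)$ so that every matrix within $\gamma$ of $M$ normalizes into $\mathcal U$. In (3), with a positive probability that does not depend on $h$ or on $(\sigma_i)$,

$$\Big\|M-\sum_{i\le\rho}Mv_iv_i^\top\Big\|\le\gamma/2.$$

Require in addition that

$$\big\|(\sigma_i/\sigma_\rho)g_i-Mv_i\big\|\le\frac{\gamma}{2m'}\quad(i\le\rho),\qquad\|g_i\|\le\frac{\gamma}{2m'}\quad(i>\rho).$$

These conditions confine each $g_i$ to a ball contained in $\{\|g\|\le2\}$. They therefore hold with conditional probability at least $c(\sigma_\rho/\sigma_1)^{m\rho}$. They imply $\|W/\sigma_\rho-M\|\le\gamma$, and so $\widehat W\in\mathcal U$.

By (6), $\Pr(\widehat W\in\mathcal U)\ge c\,e^{-h(I_\rho+(1+m\rho)\delta')}$. Dividing (5) by this bound and taking $\delta'$ small proves the theorem. ∎

### A.4 Proof of Theorem 2

From here on $m'=m$, the measurements are Gaussian, (1) holds, and $N:=n/(rk)$. Lemma 3 shows that a well-spread Gaussian perturbation can complete an approximate solution to a fitting one.

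**Lemma 3.** *Let $0<\varepsilon\le s\le1$, and let $M$ be a fixed matrix with $\|M-W^*\|\le2s$. Let $S:\mathbb R^p\to\mathbb R^{m\times m}$ be a fixed linear map with Hilbert–Schmidt norm $s$ and $\|S\|_{\rm op}\le s/(1000\sqrt n)$. Let $g$ be standard Gaussian in $\mathbb R^p$. With probability at least $1-3e^{-n}$ over $\mathcal A$,*

$$\Pr_g\Big(\frac{M+Sg}{\|M+Sg\|}\text{ fits}\Big)\ge(c\,\varepsilon/s)^n.$$

*Proof.* Put $H:=\mathcal AS\in\mathbb R^{n\times p}$ and $y:=\mathcal A(W^*)$.

For a unit vector $u$, the quantity $\|H^\top u\|$ is an $\|S\|_{\rm op}$-Lipschitz function of a standard Gaussian vector, with second moment $s^2$. By Gaussian concentration, it differs from $s$ by more than $s/10$ with probability at most $2e^{-4000n}$. Take a union bound over a $1/10$-net of the sphere with at most $21^n$ points. With probability at least $1-e^{-n}$, all $n$ singular values of $H$ then lie in $[s/2,2s]$.

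Each of the bounds $\|y\|\le3\sqrt n$ and $\|\mathcal A(M-W^*)\|\le6s\sqrt n$ fails with probability at most $e^{-2n}$. Fix $\mathcal A$ with all three properties.

Split $g=g_\parallel+g_\perp$, where $g_\perp\in\ker H$ and $g_\parallel$ lies in the $n$-dimensional orthogonal complement. The second moment of $\|Sg_\perp\|$ lies between $s^2-n\|S\|_{\rm op}^2$ and $s^2$. By concentration and symmetry, with probability at least $1/4$,

$$s/2\le\|Sg_\perp\|\le2s,\qquad\langle M,Sg_\perp\rangle\ge0.$$

Fix such a $g_\perp$, and set $M_0:=M+Sg_\perp$. Then

$$\mathcal A(M_0)=\mathcal A(M),\qquad\|M_0-W^*\|\le4s,\qquad\|M_0\|\ge\max\{1-2s,\ s/2\}\ge1/5.$$

For $\lambda\in\mathbb R$, define $g(\lambda):=H^+(\lambda y-\mathcal A(M))$, where $H^+$ is the pseudoinverse, and $M(\lambda):=M_0+Sg(\lambda)$. Then $\mathcal A(M(\lambda))=\lambda y$, and

$$\|g(\lambda)\|\le6\sqrt n\,\big(|\lambda-1|/s+2\big),\qquad\|Sg(\lambda)\|\le0.006\,(|\lambda-1|+2s).$$

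The map $\lambda\mapsto\|M(\lambda)\|$ is $0.006$-Lipschitz, so it has a fixed point $\lambda_*$. The normalization of $M(\lambda_*)$ fits the measurements exactly. From

$$|\lambda_*-1|\le4s+0.006(|\lambda_*-1|+2s)$$

we get $|\lambda_*-1|\le5s$. Hence $\|g(\lambda_*)\|\le42\sqrt n$ and $\lambda_*\ge1/5-0.042>1/7$.

Suppose $g_\parallel=g(\lambda_*)+z$ with $\|z\|\le\varepsilon\sqrt n/(30s)$. The matrix $M':=M+Sg=M(\lambda_*)+Sz$ has norm at least $1/8$, and

$$\big\|\mathcal A(M')-\|M'\|\,y\big\|\le\|Hz\|+\|Sz\|\,\|y\|\le\varepsilon\sqrt n/10.$$

Its normalization therefore fits. These values of $g_\parallel$ form a ball of radius $\varepsilon\sqrt n/(30s)$ contained in $\{\|g_\parallel\|\le43\sqrt n\}$. Its Gaussian measure is at least $(c\varepsilon/s)^n$. ∎

Next, set

$$\beta:=N/32,\qquad J:=\lceil10^6n/m\rceil,\qquad\Lambda:=(1+\beta)^h,\qquad\Omega:=e^{24hJ/k}.$$

By (1), with $c_0$ small, $r\le J\le m/12$ and $mJ\le Cn$. Lemma 4 bounds the cost of lifting $r$ singular values while keeping the others spread out.

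**Lemma 4.** *With prior probability at least $\frac14\exp\big(-hrk(\beta-\log(1+\beta))\big)$, the singular values of $B$ satisfy*

$$\sum_i\sigma_i^2\le8m\Lambda,\qquad\frac1r\sum_{i\le r}\sigma_i^{-2}\le\frac{8\Omega}\Lambda,\qquad\sum_{i>r}\sigma_i^2\le8m,\qquad\sum_{i>r+J}\sigma_i^2\ge\theta_0:=\frac{m}{10^4\,\Omega}. \tag{7}$$

*Proof.* Use Lemma 1 with $V=I$. Let $X_l$ be the upper left $r\times r$ block of $T_l$, and $Z_l$ the complementary diagonal block. The diagonal blocks of $T_h\cdots T_1$ are $X:=X_h\cdots X_1$ and $Z:=Z_h\cdots Z_1$. Passing to submatrices, and deleting the first $r$ rows, gives

$$\sigma_i\ge\sigma_i(X),\qquad\sigma_i\ge\sigma_i(Z),\qquad\sum_{i>r}\sigma_i^2\le\|Z\|^2.$$

Let $\mathbb Q$ be the law obtained by multiplying each $X_l$, equivalently the first $r$ columns of each $T_l$, by $\sqrt{1+\beta}$. Since $X_l$ is the triangular factor of a $k\times r$ Gaussian matrix,

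$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\tfrac12hrk\big(\beta-\log(1+\beta)\big).$$

By Lemma 2(c), it suffices to show that (7) has $\mathbb Q$-probability at least $1/2$.

Under $\mathbb Q$, $\mathbb E\,T_l^\top T_l\preceq(1+\beta)I$ and $\mathbb E\,Z_l^\top Z_l\preceq I$. The formula for the mean of an inverse Wishart matrix [11, Chapter 3] gives

$$\mathbb E(X_l^\top X_l)^{-1}=\frac{k}{(k-r-1)(1+\beta)}\,I.$$

By independence across layers,

$$\mathbb E\sum_i\sigma_i^2\le m\Lambda,\qquad\mathbb E\|X^{-1}\|^2\le r\Omega/\Lambda,\qquad\mathbb E\|Z\|^2\le m.$$

Put $j:=2(r+J)\le4J$, and let $\bar v$ be the average of $\operatorname{vol}(Z_S)^2$ over $|S|=j$. By Lemma 1, $Z^\top Z$ is distributed as the Gram matrix of a product of $h$ Gaussian layers with width $k-r$ and variance $1/k$. Each $\operatorname{vol}(Z_S)^2$ is thus a product of $hj$ independent scaled chi-squared variables. By Jensen's inequality,

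$$\mathbb E\,\bar v^{-1}\le\prod_{i\le j}\Big(\frac k{k-r-i-1}\Big)^h\le\Omega^{j/2},$$

where we used $r+j+1\le6J\le k/2$.

By Markov's inequality, with $\mathbb Q$-probability at least $1/2$, none of these four variables exceeds eight times the bound on its mean. This gives the first three inequalities in (7).

For the fourth, let $R:=\sum_{i>j/2}\sigma_i(Z)^2$. In a set of $j$ indices, the largest $j/2$ all exceed $j/2$. Together with (2) and $e_q(x)\le(e\sum_ix_i/q)^q$, this gives

$$\Big(\frac m{2j}\Big)^j\frac{\Omega^{-j/2}}8\le\binom{m-r}{j}\bar v\le\Big(\frac{2e}j\Big)^j\big(\|Z\|^2R\big)^{j/2}.$$

Since $\|Z\|^2\le8m$, we obtain $R\ge m/(1024e^2\Omega)\ge\theta_0$. ∎

Let $p_\varepsilon(\mathcal A)$ denote the prior probability of fitting.

**Proposition 1.** *There is an absolute constant $c_1>0$ such that, for each $\varepsilon\le\varepsilon_0$, with probability at least $1-6e^{-n}$ over $\mathcal A$,*

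$$p_\varepsilon(\mathcal A)\ge\big(c_1\varepsilon^2/\mathcal E(1/64)\big)^{n/2}.$$

*Proof.* We use (3), and condition on singular values satisfying (7).

*Step 1: flattening the remaining directions.* Set

$$\tau^2:=\max\{\sigma_{r+J}^2,\ \theta_0/J\},\qquad\tau_i:=\min\{\sigma_i,\tau\}\quad(i>r),\qquad\theta:=\sum_{i>r}\tau_i^2.$$

We claim that $\theta\ge J\tau^2$. If $\tau=\sigma_{r+J}$, then $J$ of the terms equal $\tau^2$. Otherwise the terms with $i>r+J$ already sum to at least $\theta_0=J\tau^2$. In particular $\theta_0\le\theta\le8m$.

The density of $\sigma_ig_i$ is everywhere at least $(\tau_i/\sigma_i)^m$ times that of $\tau_ig_i$. In a lower bound on a probability, we may therefore replace $\sigma_i$ by $\tau_i$ for $i>r$, at the cost of the factor

$$\prod_{i=r+1}^{r+J}\Big(\frac{\tau_i}{\sigma_i}\Big)^m\ge\prod_{i=r+1}^{r+J}\Big(\frac{\theta_0}{J\sigma_i^2+8m}\Big)^{m/2}\ge(c/\Omega)^{mJ/2}. \tag{8}$$

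The last step uses the AM-GM inequality and (7).

Define

$$\alpha_0^2:=n\Lambda/\Omega,\qquad\alpha^2:=\max\{\alpha_0^2,\ m\theta\},\qquad s^2:=m\theta/\alpha^2\le1.$$

Since $\mathcal E(1/32)=m^2/(n\Lambda)\ge1/\Lambda$, the bounds on $\theta$ yield

$$10^{-4}/\Lambda\le\varepsilon_0^2\le s^2\le8\,\Omega\,\mathcal E(1/32). \tag{9}$$

The map $S:(g_i)_{i>r}\mapsto\alpha^{-1}\sum_{i>r}\tau_ig_iv_i^\top$ has Hilbert–Schmidt norm $s$. Its operator norm is at most $\tau/\alpha\le s/\sqrt{mJ}\le s/(1000\sqrt n)$.

*Step 2: aligning the leading directions.* Let $V^*\in\mathbb R^{m\times r}$ be an orthonormal basis of the row space of $W^*$. Put $V:=(v_1,\dots,v_r)$ and $\Pi:=VV^\top$.

By the volumetric bound on separated sets, the orthonormal $r$-frames are covered by at most $(6/s)^{mr}$ operator-norm balls of radius $s/2$ centered at frames. All such balls have equal Haar measure. Also $\|W^*(I-\Pi)\|\le\|V^*-V\|_{\rm op}$. Hence

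$$\Pr\big(\|W^*(I-\Pi)\|\le s/2\big)\ge(s/6)^{mr}\ge(c/\Lambda)^{mr/2}. \tag{10}$$

Put $x_i:=\alpha_0W^*v_i/\sigma_i$ for $i\le r$. Given $\Pi$, we have $\mathbb E\|W^*v_i\|^2\le1/r$. By (7) and Markov's inequality, $\sum_i\|x_i\|^2\le16n$ with conditional probability at least $1/2$. When this holds, Lemma 2(d) gives

$$\Pr\Big(\sum_{i\le r}\sigma_i^2\|g_i-x_i\|^2\le m\theta_0/4\Big)\ge e^{-8n}\big(c/(\Lambda\Omega)\big)^{mr/2}. \tag{11}$$

On these events, $M:=\alpha^{-1}\sum_{i\le r}\sigma_ig_iv_i^\top$ is within $s/2$ of $(\alpha_0/\alpha)W^*\Pi$, and so within $s$ of $(\alpha_0/\alpha)W^*$. Either $\alpha=\alpha_0$ or $s=1$. In both cases $\|M-W^*\|\le2s$.

*Step 3: completing the fit.* Call a value of $\big((\sigma_i),(v_i),g_1,\dots,g_r\big)$ *good* if it satisfies (7) and the events of Step 2. This notion does not involve $\mathcal A$. For every good value, Lemma 3 applies to $M$ and $S$, because $\varepsilon\le\varepsilon_0\le s$.

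By Fubini's theorem and Markov's inequality, with probability at least $1-6e^{-n}$ over $\mathcal A$, the conclusion of Lemma 3 holds for at least half of the good values, weighted by the prior. Multiply its bound by those in Lemma 4, (8), (10) and (11), and use (9). Since $mr\le n$ and $mJ\le Cn$, we obtain

$$p_\varepsilon(\mathcal A)^{2/n}\ge\frac{c\,\varepsilon^2}{\mathcal E(1/32)}\,e^{-2h\Xi},\qquad\Xi:=\frac{\beta-\log(1+\beta)}N+\frac{rm}n\log(1+\beta)+\frac{C_1n}{mk},$$

where $C_1$ is an absolute constant that does not depend on $c_0$.

*Step 4: absorbing the losses.* Put $b:=\min\{1,\beta\}$. Each term of $\Xi$ is at most $b/32$:

- For the first, $\beta-\log(1+\beta)\le\beta b$ and $\beta/N=1/32$.
- The second is at most $rm\beta/n$. This is at most $\beta/32$ by (1), and it equals $m/(32k)\le1/32$.
- For the third, $n/(mk)\le c_0$, and also $n/(mk)=32\beta r/m\le32c_0\beta$. It suffices to take $c_0\le1/(1024C_1)$.

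Thus

$$2\Xi\le b/4\le\log(1+b/3)\le\log\frac{1+\beta}{1+\beta/2}.$$

Consequently $e^{-2h\Xi}/\mathcal E(1/32)\ge1/\mathcal E(1/64)$, which proves the proposition. ∎

**Completing the proof of Theorem 2.** For a fixed $\widehat W$, the variable $\|\mathcal A(\widehat W-W^*)\|^2$ is distributed as $\Delta^2\chi_n^2$. By Lemma 2(b),

$$\Pr_{\mathcal A}(\widehat W\text{ fits})\le(e\varepsilon^2/\Delta^2)^{n/2}. \tag{12}$$

The probability that G&C returns an error of at least $t$ is

$$\mathbb E_{\mathcal A}\big[\Pr(\widehat W\text{ fits},\ \Delta\ge t)/p_\varepsilon(\mathcal A)\big].$$

By (12) and Proposition 1, this is at most

$$6e^{-n}+\Big(\frac{e\,\mathcal E(1/64)}{c_1t^2}\Big)^{n/2}.$$

Taking $t^2=e^3\mathcal E(1/64)/c_1$ finishes the proof. ∎

### A.5 Proof of Theorem 3

**Proposition 2.** *Under the assumptions of Theorem 3, there is a $D\ge1$, depending only on $a$, such that under the prior*

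$$\mathbb E\big[\Delta^{-2n}\,\mathbf 1\{\Delta^2\le2-2a\}\big]\le\big(D/\mathcal E(D)\big)^n.$$

*Proof.* Let $V^*$ be as above, and let $V^\perp$ be an orthonormal basis of its orthogonal complement. Put $j:=\lceil a^2r/16\rceil$ and $\mu_i:=\sigma_i(\widehat WV^*)$.

Suppose $\Delta^2\le2-2a$, that is, $\langle\widehat W,W^*\rangle\ge a$. By von Neumann's trace inequality and the Cauchy–Schwarz inequality,

$$a\le\sum_{i\le r}\mu_i\sigma_i(W^*)\le2\sqrt{(j-1)/r}+\mu_j\sqrt r\le a/2+\mu_j\sqrt r.$$

Hence $\|W\|^2\le(4r/a^2)\,\sigma_j(WV^*)^2$. Since $W^*V^\perp=0$, we also have $\Delta\ge\|WV^\perp\|/\|W\|$. Using (2), we obtain

$$\Delta^{-2}\le\frac{4r}{a^2}\cdot\frac{Y_1}{Y_2},\qquad Y_1:=\Big(\sum_{|S|=j}\operatorname{vol}\big((WV^*)_S\big)^2\Big)^{1/j},\qquad Y_2:=\|WV^\perp\|^2. \tag{13}$$

*Moments of $Y_1$.* Put $q:=2n/j$, so that $1\le q\le32n/(a^2r)$. The sum has at most $(er/j)^j$ terms. By convexity and Lemmas 1 and 2(a),

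$$\big(\mathbb EY_1^{2n}\big)^{1/(2n)}\le\frac{er}j\,(m+2q)\Big(1+\frac{2q}k\Big)^h\le D_1\frac nr\,(1+D_1N)^h.$$

Here $D_1$ depends only on $a$, and we used $m\le n/r$.

*Negative moments of $Y_2$.* Put $\ell:=\lceil\sqrt n\rceil$ and $q':=2n/\ell\le2\sqrt n$. For small $c_0$ we have $\ell+2q'+1\le7\sqrt n\le m/2$. By Hadamard's inequality and the AM-GM inequality,

$$Y_2\ge(m-r)\cdot\operatorname*{avg}_{|S|=\ell}\ \operatorname{vol}\big((WV^\perp)_S\big)^{2/\ell}.$$

Jensen's inequality and Lemmas 1 and 2(a) then give

$$\big(\mathbb EY_2^{-2n}\big)^{1/(2n)}\le\frac4{m^2}\Big(1-\frac{7\sqrt n}k\Big)^{-h}\le\frac4{m^2}\big(1+\min\{1,14N\}\big)^h.$$

The last step uses $7\sqrt n/k\le1/2$ and $\sqrt n/k\le N$, the latter because $n\ge r^2$.

Apply the Cauchy–Schwarz inequality to the $n$-th power of (13). The claim follows from

$$(1+D_1N)\big(1+\min\{1,14N\}\big)\le1+(2D_1+14)N.\qquad∎$$

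**Completing the proof of Theorem 3.** Write $E_-:=\mathcal E(D)/D$ and $E_+:=\mathcal E(1/64)$. For a small absolute constant $c_2\in(0,1]$, set

$$t^2:=\min\{2-2a,\ c_2E_-^2/E_+\}.$$

We bound the probability that G&C returns $\Delta\le t$.

*Case $\varepsilon\le\varepsilon_0$.* On $\{\Delta\le t\}$ we have $\Delta^{-n}\le t^n\Delta^{-2n}$. By (12) and Proposition 2,

$$\mathbb E_{\mathcal A}\Pr(\widehat W\text{ fits},\ \Delta\le t)\le\big(e\varepsilon^2t^2/E_-^2\big)^{n/2}.$$

By Proposition 1, the probability in question is at most $6e^{-n}+(ec_2/c_1)^{n/2}$.

*Case $\varepsilon>\varepsilon_0$.* Proposition 2 gives $\Pr(\Delta\le t)\le(t^2/E_-)^n$ under the prior. Since $p_\varepsilon\ge p_{\varepsilon_0}$, Proposition 1 bounds the probability in question by

$$6e^{-n}+\Big(\frac{t^4E_+}{c_1\varepsilon_0^2E_-^2}\Big)^{n/2}\le6e^{-n}+\Big(\frac{c_2t^2}{c_1\varepsilon_0^2}\Big)^{n/2}.$$

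We have $t^2\le2$ and $t^2\le E_-\le\mathcal E(1/32)$. Therefore $t^2\le10^4\varepsilon_0^2$.

In both cases, a sufficiently small $c_2$ makes the probability at most $7e^{-n}$. Finally,

$$(1+DN)^2\le(1+N/64)\big(1+(2D+64D^2)N\big),$$

so $E_-^2/E_+\ge\mathcal E(2D+64D^2)/D^2$. The theorem follows with $C_a:=\max\{2D+64D^2,\ D^2/c_2\}$. ∎
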